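# The complexity of market making in a microstructural limit order book

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether optimal market making in a first-in-first-out (FIFO) order book with $K$ price levels per side must suffer from the curse of dimensionality. The market maker quotes at or behind the best prices, her inventory is marked at the mid-price, and the intensities of the order flows do not depend on her orders. We show that a zero-intelligence book, driven by Poisson flows with level-dependent rates, can run any randomized Boolean circuit. We deduce that computing the optimal expected profit to inverse-polynomial accuracy is PSPACE-complete, even when she manages a single order. Unless PSPACE = MA, polynomial-size neural networks cannot represent strategies of that accuracy in all such books.

The hard books have rates of very different magnitudes. In the second part, all rates lie in a fixed interval $[1/\kappa,\kappa]$ and may react to the local queue and to the top of the book, and the initial book has bounded queues and gaps. We prove that keeping only $n$ levels changes the value over a horizon $T\ge1$ by at most $CT^4e^{-n/C}$, where $C$ depends only on $\kappa$. For a fixed number of own orders, an $\varepsilon$-optimal strategy can then be computed at a cost polynomial in $T/\varepsilon$ and independent of $K$.

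## 1. Introduction

A market maker in an electronic order book earns the spread by keeping orders in queues that are served by price and then by time of arrival. An order placed early and far from the current price may later stand at the head of a valuable queue, while an order that is moved loses its rank. Her decisions can therefore depend, in principle, on every level of the book.

Stochastic control approaches this problem in two ways. Avellaneda and Stoikov (2008) and Guéant et al. (2013) replace the book by a reference price and an execution intensity, which gives a low-dimensional equation. Microstructural models keep the queues. Smith et al. (2003), Cont et al. (2010) and Abergel and Jedidi (2013) drive them by Poisson flows, and Huang et al. (2015) let the intensities react to queue sizes. Baradel et al. (2018) solve control problems on the best queues.

Abergel, Huré and Pham (2020) pose the market-making problem in the full book, with $K$ levels per side and the rank of each order as state variables. They characterize the value as a fixed point and approximate it by quantization and nearest neighbors. Their general error bound is of order $M^{-1/d}$ for $M$ grid points in dimension $d>2K$, so the guaranteed cost is exponential in $K$. In some of their experiments, quoting on a second level brings no visible gain. For high dimension they suggest reinforcement learning, an approach taken recently by Cheridito and Weiss (2026). These works leave open whether the exponential cost comes from the methods or from the problem.

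In this paper we first show that the problem itself is hard. It is PSPACE-complete in the zero-intelligence book, for a risk-neutral market maker with one order (Theorem 3.1). Hardness results for stochastic control go back to Papadimitriou (1985) and, for queueing networks with arbitrary routing, to Papadimitriou and Tsitsiklis (1999). Weinberger (2026) obtains universal computation from several order books coupled to a router that executes a program of conditional orders. Here there is one book and no conditional order, and the computation is encoded in the dependence of the cancellation rate on the distance to the best price. The mechanism is related to the simulation of NOR gates by subtraction games in Larsson and Wästlund (2013). We combine it with the interactive proof of Shamir (1992) and Shen (1992), using time priority to bind the market maker to her past choices.

The second part gives a polynomial algorithm for books whose rates are bounded above and below and react only to the local queue and the top of the book. For such books, started with bounded queues and gaps, the value of deep levels decays exponentially (Theorem 4.1). With the rate bounds and the number of own orders fixed, this yields a fully polynomial approximation scheme whose cost does not depend on $K$ (Corollary 4.1). Its exponent is large, and we make no claim of practical speed.

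We know of no earlier guarantee of this kind for a full-depth book. For optimal stopping, Chen and Goldberg (2018) avoid the curse of dimensionality at a cost exponential in a power of $1/\varepsilon$, and Gonon (2022) bounds network sizes for a fixed number of dates. The use of decay of influence in optimization is known from Gamarnik et al. (2014) and Qu et al. (2022), who work on a fixed graph with local interactions. In an order book all levels interact through the best prices, which can jump by $K$ ticks. Our main step is to bound their motion uniformly in $K$ and in the strategy.

Section 2 describes the model. Section 3 defines the control problem and proves its hardness. Section 4 presents the truncation theorem and the algorithm, and the Appendix contains the proof of that theorem.

## 2. Model setup

### 2.1. Order book representation

We use the moving frame of Abergel and Jedidi (2013). Prices are integers and orders have unit size. The orders of the general participants are called *public*, and $b<a$ are the best public bid and ask.

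A book of depth $K$ has a FIFO queue of sell orders at each price of the *ask frame* $\{b+1,\dots,b+K\}$, and a queue of buy orders at each price of the *bid frame* $\{a-K,\dots,a-1\}$. If the ask frame holds no public order then $a=b+K+1$, and symmetrically for $b$.

When an event changes one best price, the opposite frame moves. Queues that leave it at its far end are discarded. Prices that enter at the far end receive $x_\infty\ge1$ public *boundary orders*, and prices that enter at the near end are empty.

There are three kinds of events. A limit order joins the back of a queue, a cancellation removes a public order, and a market order executes the head of the best queue. A market order has no effect when the frames are empty. Let $w$ collect the spread $a-b$ and the numbers of public orders at the two best prices. The signs $+$ and $-$ refer to events on the ask and bid sides.

**(Harrivals)** Market orders have intensities $\lambda^{M\pm}(w)$. At a price $i\le K$ ticks from the opposite best price and holding $x$ public orders, limit orders arrive with intensity $\lambda_i^{L\pm}(x,w)$, and each public order is cancelled with intensity $\lambda_i^{C\pm}(x,w)$. These functions are defined for all $(x,w)$. An integer $\kappa$ bounds them, as well as $x_\infty$ and the initial queue sizes.

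The book is called *zero-intelligence* when the intensities do not depend on $(x,w)$.

We construct the book from independent Poisson processes of rate $\kappa$, whose points carry independent marks uniform on $[0,\kappa]$:

- one process per side for market orders;
- one process per side and price, whose points are *candidate* limit orders;
- one cancellation *clock* for each initial order, candidate and boundary order.

A point triggers its event if the event is possible and the mark is at most the current intensity.

### 2.2. Market maker strategies

**(Hcontrol)** The market maker holds at most $\bar M$ orders. She sells at prices in $[a,b+K]$ and buys at prices in $[a-K,b]$. An order that leaves this range is withdrawn.

She may cancel orders, or add orders at the back of queues, at finitely many times of her choice. A strategy may be adapted to any filtration in which the driving processes remain Poisson, so randomization is allowed. When a market order meets one of her orders, it executes that order and leaves the public queue unchanged. She starts with no orders, cash $X_0=0$ and inventory $Y_0=0$.

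**Remark 2.1.** All proofs below also apply if her execution removes the first public order of the queue as well. Under that convention she has no influence on the public book.

## 3. The market-making problem and its computational hardness

### 3.1. Definition of the problem and a priori bounds

For $T\ge1$ and $\eta,\gamma\in[0,1]$, set
$$
G_t=X_t+Y_t\frac{a_t+b_t}{2}-\eta Y_t^2-\gamma\int_0^tY_s^2\,ds,
\qquad V_K=\sup\mathbb E[G_T],
$$
where the supremum is over all strategies.

Let $G^*=\sup_{t\le T}|G_t|$ and $D=\max_{t\le T}a_t-\min_{t\le T}b_t$. Let $\mathcal N$ count the market order points up to time $T$, and let $\mathcal N^L$ count the candidates that fall in the frames. These are Poisson variables with means $2\kappa T$ and $2\kappa KT$.

**Lemma 3.1.** *Under any strategy, at most $2\kappa K+(1+\kappa K)\mathcal N^L$ public orders appear up to time $T$, and*
$$
D\le5\kappa K^2(1+\mathcal N^L),\qquad G^*\le\mathcal ND+2T\mathcal N^2 .
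$$
*In particular, $\|G^*\|_2$ is bounded by a polynomial in $\kappa,K,T$.*

*Proof.* Only a limit order inside the spread creates boundary orders, and it creates at most $\kappa K$. Each change of a best price has size at most $K$ and is caused by a limit order or by the removal of a public order. This gives the first two bounds. Each execution contributes at most $D$ to $|X_t+Y_t(a_t+b_t)/2|$, and $|Y_t|\le\mathcal N$. ∎

### 3.2. Approximation by a finite Markov decision process

A *reduced state* $z$ consists of the queues, up to a translation of prices, and of the inventory $y$. Fix integers $S,Q\ge1$. Let $\Sigma$ be the finite set of reduced states with at most $S$ public orders and $|y|\le Q$. We assume that it contains the initial state $z_0$, and denote by $\tau$ the exit time from $\Sigma$.

Let $A(z)$ be the set of states that the market maker can reach from $z$ by cancelling and adding orders. An event $e$ has intensity $\lambda_e(z)$, leads to $e(z)$, and changes $G$ by an amount $\rho(z,e)$. On $\Sigma$,
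$$
\sum_e\lambda_e\le\Lambda:=\kappa(2K+2+S),\qquad|\rho|\le\bar\rho:=(Q+1)(K+3).
$$
Put $B=T(\Lambda\bar\rho+Q^2)$ and take a time step $h=T/J\le1/\Lambda$. Set $W_J=0$, set $W_j=0$ outside $\Sigma$, and define on $\Sigma$
$$
\begin{aligned}
H_j(z)&=-h\gamma y^2+W_{j+1}(z)+h\sum_e\lambda_e(z)\big[\rho(z,e)+W_{j+1}(e(z))-W_{j+1}(z)\big],\\
W_j(z)&=\max_{z'\in A(z)}H_j(z').
\end{aligned}\tag{3.1}
$$
The *greedy strategy* moves to a maximizer at each time $jh<\tau$ and otherwise does nothing.

**Proposition 3.1.** *Both $V_K$ and the expected payoff of the greedy strategy differ from $W_0(z_0)$ by at most*
$$
C_0T\Lambda^2Bh+2\sup\|G^*\|_2\,\mathbb P(\tau\le T)^{1/2},\tag{3.2}
$$
*where $C_0$ is absolute and the supremum is over strategies. The same bound holds for the payoff of any fixed feedback strategy on the grid, if its action replaces the maximum in (3.1).*

*Proof.* By the Cauchy–Schwarz inequality, the second term pays for stopping $G$ at $\tau$. We have $|W_j|\le B$. If $z'\in A(z)$ then $A(z')\subset A(z)$, so an intervention never increases $W_j$.

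Condition on the past at time $jh$, with state $z\in\Sigma$. Let $Z_u$ be the state at time $u$ and $\sigma$ the time of the next event. Until $\sigma$ the intensities equal $\lambda_e(z)$, whatever the strategy.

If the step contains no event, the final value of $W_{j+1}$ is at most the time average of $W_{j+1}(Z_u)$ over the step. If it contains exactly one event $e$, that final value is at most $W_{j+1}(e(Z_{\sigma-}))$. Steps with several events, and the variation of the running penalty, contribute $O(\Lambda^2h^2B)$.

The expected increment of the stopped payoff, plus the expected final value of $W_{j+1}$ (taken as zero after $\tau$), is therefore at most
$$
\frac1h\int_{jh}^{(j+1)h}\mathbb E[H_j(Z_u)\mid\sigma>u]\,du+O(\Lambda^2h^2B)
\le W_j(z)+O(\Lambda^2h^2B).
$$
For a strategy that acts only at time $jh$, the same quantity equals $H_j$ at the chosen state, up to the same error. Summing over $j$ proves all the claims. ∎

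### 3.3. The hardness theorem

An *instance* lists $K$, $\bar M$, $x_\infty$, the intensities of a zero-intelligence book, its initial queues, $T$, $\eta$, $\gamma$ and an accuracy $\varepsilon>0$. All numbers are rational, with numerators and denominators written in unary. Thus "polynomial" allows polynomial dependence on the depth, the horizon, the rates and $1/\varepsilon$.

**Theorem 3.1.**

1. *The value $V_K$ of an instance can be computed to within $\varepsilon$ in polynomial space.*
2. *Given an instance and a rational $v$, it is PSPACE-hard to distinguish $V_K\ge v$ from $V_K\le v-\varepsilon$. This holds already for $\bar M=1$, $\eta=\gamma=0$ and strictly positive intensities. It also holds if the market maker may act only at event times.*

A *circuit strategy* acts on a regular time grid and obtains its action by applying a Boolean circuit to the time and the reduced state. Inadmissible outputs, and states too long for the input, result in no action. Its size is the number of gates plus the number of grid points. A neural network of polynomial size, evaluated with polynomial precision, gives a circuit of polynomial size.

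Recall that MA is the class of problems with short certificates that can be checked in randomized polynomial time.

**Corollary 3.1.** *Unless PSPACE = MA, there is no polynomial $\Pi$ such that every instance of length $s$ with $\bar M=1$ has an $\varepsilon$-optimal circuit strategy of size at most $\Pi(s)$.*

*Proof.* Otherwise, use an $\varepsilon/4$-optimal circuit strategy as a certificate for the problem in Theorem 3.1(2). By Lemma 3.1 and Markov's inequality, polynomial values of $S,Q,J$ make (3.2) at most $\varepsilon/8$, on a grid that refines that of the strategy. Polynomially many simulations of the discrete chain then estimate its payoff to within $\varepsilon/4$, with high probability. If $V_K\ge v$, some certificate has payoff at least $v-\varepsilon/4$. If $V_K\le v-\varepsilon$, every certificate has payoff at most $v-\varepsilon$. ∎

The corollary concerns the existence of a small network, so it applies regardless of training time.

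### 3.4. Proof of Theorem 3.1

#### 3.4.1. A zero-intelligence book that runs a circuit

A *program* is a list of gates $1,\dots,N$ of two kinds. A *NOR gate* $k$ has inputs $I_k\subset\{1,\dots,k-1\}$ and has value one exactly when all its inputs have value zero. It is a *constant* if $I_k$ is empty. A *coin* is an independent fair bit.

Gate 1 is a constant, and each coin is immediately preceded by a constant with no other role. Some other constants are called *tickets*. Some NOR gates with inputs are called *exits*, and each exit $k$ has a target ticket $g(k)<k$.

A run evaluates the gates in order, stops at the first exit $k$ of value one, and returns $g(k)$. If there is no such exit, it returns 1. Since NOR is a complete connective, programs can evaluate all randomized Boolean circuits with linear overhead.

Put
$$
p_k=kN^2+k^2,\qquad P=2N^3,\qquad K=3P,\qquad T=2N,\qquad x_\infty=1 .
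$$
Then $0<p_k\le P$, and the differences $p_k-p_j$ with $j<k$ are all distinct. Indeed, division by $N^2$ gives the quotient $k-j$ and the remainder $k^2-j^2$, which determine $j$ and $k$.

We call the price $2P+p_k$ *vault $k$*. The initial book has one buy order at $p_1-1$, one sell order at each $p_k$, and $2T+1$ sell orders in vault 1. For an integer $R>2T$, the nonzero intensities are as follows.

| Event | Distance from the opposite best price | Intensity |
|---|---|---|
| Buy market order | not applicable | $1$ |
| Buy limit order | $1$ | $R$ |
| Sell limit order | $1+2P$ | $R$ |
| Sell cancellation | $1+p_k-p_j$, if $j\in I_k$ or if $j<k$ is an exit | $R$ |
| Sell cancellation | $1+p_k-p_{k-1}$, if $k$ is a coin | $1$ |
| Sell cancellation | $1+2P-(p_k-p_j)$, if $k$ is an exit and $j<g(k)$ | $R$ |

*Stage $k$* begins when $(b,a)=(p_k-1,p_k)$ and ends at the next market order.

**Proposition 3.2.** *Under any strategy, the following holds outside an event of probability*
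$$
\beta=O\big(N(N+\log R)/R+e^{-N/4}\big).
$$

1. *The stages that occur are, in order, those of the gates of value one in a run of the program. The market maker is not executed during the run.*
2. *Each stage $k$ adds more than $2T$ public orders to vault $k$.*
3. *If the run returns $g$, no public order in vault $g$ is cancelled, and the best prices settle at $a=2P+p_g$, $b=a-1$ until time $T$. At least one market order arrives after they settle, and at most $2T$ arrive in all.*

*Each coin is fair given the past at the beginning of the stage that precedes it.*

*Proof.* Call the evolution *regular* if:

- (a) the number of market orders in $[0,T]$ lies between $N+1$ and $2T$;
- (b) during each stage, all orders with cancellation intensity $R$ are cancelled and more than $2T$ sell orders arrive;
- (c) after each stage, a buy limit order arrives before any event of intensity one.

*Step 1: the regular evolution.* During stage $j$, a later gate $k$ is at distance $1+p_k-p_j\in[2,P]$ from the bid. A vault $i\le j$ is at distance $1+2P-(p_j-p_i)\in[P+2,2P+1]$. Later vaults hold no public orders, and boundary sell orders are at distances above $2P+1$.

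Because the differences are distinct, the only cancellations are those that the table assigns to gate $j$:

- The orders of the gates that have $j$ as an input are removed.
- If $j+1$ is a coin, its cancellation races the market order at equal rates. Its order survives with probability $1/2$.
- If $j$ is an exit, all later gates and all vaults below $g(j)$ are emptied.

New sell orders go to vault $j$. The market order then removes the order at $p_j$. By (c), the bid moves next to the lowest surviving public sell order before anything else is removed. By induction, a gate's stage occurs exactly when the run reaches that gate and gives it value one. The public orders at the prices $p_k$ are initial, so they are ahead of any order of the market maker.

When the run returns $g$, the lowest public sell orders are those of vault $g$, and there are more than $2T$ of them. Their cancellation intensity is zero both before and after the bid moves. By (a) they cannot be exhausted, and the run has used at most $N$ of the market orders.

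*Step 2: probability of a violation.* Chernoff's bound shows that (a) fails with probability at most $2e^{-N/4}$. There are at most $N$ stages before a first violation. After each one, (c) fails with probability at most $2/R$.

Cancelling $Z$ orders and receiving $2T+1$ new ones takes expected time $O((T+\log(1+Z))/R)$. This bounds the probability that the independent market order comes first. For stages beginning before $T$, Lemma 3.1 and Jensen's inequality give $\mathbb E\log(1+Z)=O(\log R)$. A union bound concludes. ∎

#### 3.4.2. Time priority and interactive proofs

Deciding the truth of a quantified Boolean formula is PSPACE-complete. We use the following form of the interactive proof for this problem.

**Lemma 3.2 (Shamir 1992, Shen 1992).** *From a quantified Boolean formula $\Psi$, one can construct in polynomial time an integer $m$, a field $\mathbb F$ whose size $q\in[10m,20m)$ is a power of two, and circuits computing $\mathbb F$-valued maps $c_1,\dots,c_m,\varphi$ with the following property.*

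*In round $j=1,\dots,m$, a prover chooses a univariate polynomial $f_j$ over $\mathbb F$ of degree at most five. Then $r_j\in\mathbb F$ is drawn uniformly, independently of the past. The prover is accepted if*
$$
c_1(f_1)=1,\qquad c_j(r_1,\dots,r_{j-1};f_j)=f_{j-1}(r_{j-1})\quad(2\le j\le m),\qquad f_m(r_m)=\varphi(r_1,\dots,r_m).
$$
*If $\Psi$ is true, some deterministic prover is always accepted. If $\Psi$ is false, every prover is accepted with probability at most $1/2$.*

*Proof.* This is Shen's protocol. Its messages have degree at most $d=\max(2,d_0)$, where $d_0$ bounds the degree in each variable of the arithmetized quantifier-free part of $\Psi$. Its soundness error is at most $md/q$.

To obtain $d_0\le5$, take the quantifier-free part in conjunctive normal form. Replace the occurrences of each variable by distinct innermost existential copies. Tie these to the original variable by a chain of equalities, each written as two clauses. Every variable now occurs at most five times. ∎

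We turn this protocol into a scheduling problem. Identify $\mathbb F$ with $\{0,\dots,q-1\}$, the unit being $1$.

There is one ticket $(j,c,f)$ for each round $j$, element $c\in\mathbb F$ and polynomial $f$ of degree at most five. Its *interval* is
$$
[\,jq+c,\ (j+1)q+f(r_j)\,]\quad\text{if }j<m,\qquad[\,mq+c,\ (m+1)q\,]\quad\text{if }j=m .
$$
Its length is an integer between $1$ and $2q$. The ticket is *valid* if $c_j(r_1,\dots,r_{j-1};f)=c$. For $j=1$ we also require $c=1$, and for $j=m$ we also require $f(r_m)=\varphi(r_1,\dots,r_m)$.

Valid intervals lie in $[q+1,(m+1)q]$, which has length $\Theta=mq-1$. An interval of round $j$ can be followed without a gap only by an interval of round $j+1$ with $c=f(r_j)$. Hence:

> **(★)** Valid intervals with disjoint interiors have total length at most $\Theta$. If the total exceeds $\Theta-1$, there is one interval per round and their polynomials form an accepted transcript.

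Put $\delta=q^{-12}$. A *draw* for a ticket is a block of gates. It begins with $\log_2(1/\delta)$ fresh coins and ends with an exit whose target is that ticket. The exit has value one exactly when all these coins equal one and the draw is *active*, a condition specified below.

After gate 1, the program goes through *slots* $t=q,\dots,(m+1)q$. Slot $t$ contains, in this order:

1. if $t=(j+1)q$ with $j\ge1$, the coins that form $r_j$;
2. for each ticket of round $\lfloor t/q\rfloor-1$ and each $u\in\{1,\dots,2q\}$, a draw that is active when the ticket is valid, ends at $t$, and has length at least $u$;
3. the gates of the tickets whose intervals start at $t$.

Each activity condition depends only on the $r_j$ already drawn and has a circuit of polynomial size. The program therefore has polynomial size $N\ge q$.

A valid ticket has as many active draws as its length. The total number $N_0$ of draws is at most $mq\cdot q^7\cdot2q$, so
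$$
N_0\Theta\delta\le1/4.\tag{3.3}
$$

#### 3.4.3. End of the proof

*Step 1: polynomial space.* By Lemma 3.1 and Markov's inequality, polynomial values of $S,Q,J$ make (3.2) at most $\varepsilon$. Evaluate (3.1) by depth-first recursion. The recursion depth, the descriptions of states and the bit lengths of all numbers are polynomial. This proves part 1.

*Step 2: the payoff in the constructed book.* Take the book of Section 3.4.1 for the program above, with $\bar M=1$ and $\eta=\gamma=0$. We say that the market maker *holds* ticket $g$ if her order is in vault $g$ and was submitted before the end of stage $g$.

In a regular evolution she can be executed only in the vault returned by the run, and only if she holds its ticket. Any other order there stands behind more public orders than there are market orders left. For the same reason she is executed at most once. Thus $G_T=1/2$ if she is executed, and $G_T=0$ otherwise.

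In every evolution, regular or not, the bid never falls and each of its rises sets the spread to one. Only a market order can reopen the spread. Hence $D\le(K+1)(\mathcal N'+1)$ and $|G_T|\le\mathcal N'D$, where the number $\mathcal N'$ of market orders is Poisson with mean $T$. This gives $\|G_T\|_2=O(N^5)$, uniformly in $R$.

Take $R=N^{40}$. Then $\beta+\|G_T\|_2\sqrt\beta=O(N^{-14})$. Since $\delta\ge N^{-12}$, this is at most $\delta/64$ for large $N$, which we may assume by padding $\Psi$.

If the run stops early, or is interrupted by a violation or by the horizon, we complete its coins with independent tosses. All coins are then independent and fair.

*Step 3: $\Psi$ is true.* Let $f_j$ be the messages of the successful prover, and consider the tickets $(j,c_j(r_1,\dots,r_{j-1};f_j),f_j)$. At the beginning of the stage of each of them, the market maker moves her order to the corresponding vault. That vault is still empty, so she is first in its queue.

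The intervals of these tickets tile $[q+1,(m+1)q]$, and within a slot the draws precede the ticket gates. She therefore holds the target of $\Theta$ active draws. Given $r_1,\dots,r_m$, each of these stops the run with probability at least $\delta(1-N_0\delta)$, and in a regular evolution she is then executed. By (3.3),
$$
V_K\ge\frac\delta2\Big(\Theta-\frac14\Big)-\frac\delta{64}.\tag{3.4}
$$
This strategy acts only at event times.

*Step 4: $\Psi$ is false.* Fix any strategy. Let $\Xi$ count the active draws that are reached before any interruption and whose target she holds when the draw begins. The coins of a draw are fresh, so the probability of a regular evolution with an execution is at most $\delta\,\mathbb E\Xi$.

A ticket that contributes to $\Xi$ is valid, and it is held without interruption from its starting slot to its ending slot. She has only one order, so the intervals of these tickets have disjoint interiors.

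Define a prover by letting $f_j$ be the polynomial of the round-$j$ ticket that she holds when the tossing of $r_j$ begins, and zero if there is none. By (★), $\Xi\le\Theta$, and $\Xi\le\Theta-1$ unless this prover is accepted. Lemma 3.2 gives $\mathbb E\Xi\le\Theta-1/2$, and so
$$
V_K\le\frac\delta2\Big(\Theta-\frac12\Big)+\frac\delta{64}.\tag{3.5}
$$

*Step 5: positive intensities.* Replace every zero intensity by $\iota\in(0,1)$. Under the same strategy, the two markets coincide until the first event of intensity $\iota$. By Lemma 3.1 with $\kappa=R$, the probability of such an event before $T$ is at most $\iota$ times a polynomial in $N$. Moreover, $\|G^*\|_2$ is polynomial in $N$ in both markets. An inverse-polynomial $\iota$ therefore changes the value by at most $\delta/64$.

By (3.4) and (3.5), part 2 holds with $v=\delta(\Theta/2-5/32)$ and $\varepsilon=\delta/16$. ∎

## 4. Resolution of the problem when the rates are comparable

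### 4.1. Framework

We return to the state-dependent intensities of **(Harrivals)** and add the following assumption.

**(Hcomp)** All the intensities in **(Harrivals)** are at least $1/\kappa$. Among any $\kappa$ consecutive prices of either initial frame, at least one holds a public order.

From now on, $C$ denotes constants that depend only on $\kappa$ and may change from line to line. The market of depth $n\le K$ has the same intensities and starts from the first $n$ levels of each initial frame. Its value is $V_n$.

### 4.2. Rate of convergence of the truncation

**Theorem 4.1.** *Assume* **(Harrivals)**, **(Hcontrol)** *and* **(Hcomp)**. *There is a constant $C$, depending only on $\kappa$, such that the following holds for all $C\le n\le K$, all $\bar M$ and all $T\ge1$. Any strategy in one of the markets of depths $K$ and $n$ can be transferred to the other with a loss of expected payoff at most $CT^4e^{-n/C}$. In particular,*
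$$
|V_K-V_n|\le CT^4e^{-n/C}.
$$

The proof is given in the Appendix. The bound covers both the information carried by deep levels and the priority gained by queueing there.

### 4.3. The algorithm

Given $\varepsilon\in(0,1/2]$, let $n=\lceil C_1\log(T/\varepsilon)\rceil$, where $C_1$ is large and depends only on $\kappa$.

1. Solve (3.1) for the market of depth $\min(n,K)$, with
$$S=(4\kappa^2+6\kappa+1)n,\qquad Q=\lceil4\kappa T\rceil+n,$$
and with the least $J$ such that $h\le1/\Lambda$ and $C_0T\Lambda^2Bh\le\varepsilon/8$.
2. If $K\le n$, use the greedy strategy. Otherwise run it in a virtual book of depth $n$ and copy its orders into the real book. If the best prices or best queues of the two books ever differ, withdraw all orders and stop.

The virtual book is updated from the real one. Suppose that an arrival, or the cancellation of an order common to both books, has real intensity $\lambda$ and virtual intensity $\lambda'$. Each real occurrence is copied with probability $\min(1,\lambda'/\lambda)$, and further virtual occurrences are generated at rate $(\lambda'-\lambda)^+$. Public orders that exist only in the virtual book have private clocks. This reproduces the coupling of the Appendix and uses only the first $n$ real levels on each side.

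**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the algorithm computes $V_K$ to within $\varepsilon$ and produces an $\varepsilon$-optimal randomized strategy. The computation takes at most*
$$
C^{\bar M}(T/\varepsilon)^C
$$
*arithmetic operations and evaluations of the intensities, whatever the value of $K$. The strategy observes and trades on at most $C\log(T/\varepsilon)$ levels.*

*Proof.* The truncated book holds at most $2\kappa n$ initial or boundary orders at any time. The number of its other public orders is dominated by an $M/M/\infty$ queue, started empty, with arrival rate $2\kappa n$ and individual departure rate $1/\kappa$. Over a unit time interval, the maximum of this queue is dominated by a Poisson variable of mean $2n(\kappa^2+\kappa)$.

A Poisson variable of mean $\mu$ exceeds $2\mu+n$ with probability at most $e^{-n}$. Applying this to each unit interval and to $\mathcal N\ge|Y|$ gives $\mathbb P(\tau\le T)\le(T+2)e^{-n}$.

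By Lemma A.2 below, $\|G^*\|_2\le CT^3$. For large $C_1$, both (3.2) and the error in Theorem 4.1 are therefore at most $\varepsilon/4$. The value is computed to within $\varepsilon/2$, and the transferred greedy strategy loses at most $\varepsilon$.

The queues of a reduced state form a word of length at most $S+\bar M+2n$ in three letters: public order, own order and separator. Hence
$$
|\Sigma|\le(2Q+1)\,3^{S+\bar M+2n+1}\le3^{\bar M}(T/\varepsilon)^C .
$$
Finally, $J$ is polynomial in $T/\varepsilon$, and each maximum in (3.1) has at most $|\Sigma|$ terms. ∎

**Remark 4.1.** The hard instances of Theorem 3.1 satisfy **(Hcomp)** with a polynomially large $\kappa$. Unless P = PSPACE, no algorithm for this class can therefore run in time polynomial in $\kappa$, $K$, $T$ and $1/\varepsilon$ together, even for $\bar M=1$.

## Conclusion

Poisson order flows and time priority suffice to make the management of a single limit order PSPACE-complete. Under **(Hcomp)**, with $\kappa$ and $\bar M$ fixed, logarithmically many levels suffice and the problem has a fully polynomial approximation scheme at every depth. A large number of levels is thus not, by itself, an obstacle to polynomial-time computation.

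Our positive result does not cover arrival rates that decay to zero with distance, Hawkes flows, or intensities that react to the market maker's orders. The best dependence of the exponent on $\kappa$ also remains open.

## Appendix A. Proof of Theorem 4.1

We show that the best prices need a time of order $n$ to cross $n/2$ levels, and that a queue forgets its past within that time. The assumptions of Theorem 4.1 hold throughout.

A Poisson point is called *sure* if its mark is at most $1/\kappa$. Sure points have rate $1/\kappa$ and trigger their event whenever it is possible. Strategies are extended beyond $T$ by doing nothing.

**Lemma A.1.** *There are $c_0,C>0$, depending only on $\kappa$, with the following property. Let $n\ge C$ and $\ell=\lfloor c_0n\rfloor$. In a market of any depth between $n$ and $K$, under any strategy, with probability at least $1-CTe^{-n/C}$,*
$$
\max_{(t-\ell)^+\le s\le t}a_s-\min_{(t-\ell)^+\le s\le t}b_s\le n/2\qquad\text{for all }t\le T.\tag{A.1}
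$$

*Proof. Step 1: protected orders.* Let $U-L\le n$. At an integer time $k$, call a public order *protected* if its clock is silent on $(k,k+1]$ and it is either a sell order at a price at most $U$ or a buy order at a price at least $L$.

Suppose that on each side the protected orders outnumber the market order points in $(k,k+1]$. Then $L\le b<a\le U$ throughout $[k,k+1]$. Indeed, executions alone cannot exhaust either side. A protected sell order can be discarded only when $b<U-n\le L$, that is, after all protected buy orders have gone. The symmetric statement holds for buy orders, so no protected order can be the first to be discarded.

*Step 2: calm times.* Call an integer $k$ *calm* if both best prices stay within $n/8$ of $b_k$ on $[k,k+1]$.

While the spread exceeds one, a sell order at $b+1$ arrives with intensity at least $1/\kappa$. Once the spread is one, choose one public order at each best price. With probability $e^{-8\kappa}$, their clocks and both market order processes are silent for two time units, and then the best prices do not move.

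Given the past at time $k$, the time $k+1$ is thus calm with probability at least $\pi=(1-e^{-1/\kappa})e^{-8\kappa}$. This event is determined by time $k+2$. So $\ell$ consecutive positive integers contain no calm time with probability at most $(1-\pi)^{\lfloor\ell/2\rfloor}$.

At time zero, each side has at least $n/(8\kappa)-2$ public orders within $n/8$ of $b_0$. Their clocks are silent on $(0,1]$ independently, each with probability $e^{-\kappa}$. By Step 1 and Chernoff's bound, time zero is calm except with probability $Ce^{-n/C}$.

*Step 3: barriers.* Fix an integer $k$, and put $U_0=b_k+\lfloor n/8\rfloor$ and $L_0=b_k-\lfloor n/8\rfloor$. Call a price *$j$-good* if, during $(k+j,k+j+1]$, it receives a sure sell candidate whose clock is silent for the next two time units.

Let $\nu_{j+1}$ be the number of buy market order points in $(k+j+1,k+j+2]$. Define $U_{j+1}$ as the $(\nu_{j+1}+1)$-th $j$-good price above $U_j$. Define $L_{j+1}$ symmetrically.

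The events that a price is $j$-good are independent over prices and over $j$, and each has probability $1-\exp(-e^{-2\kappa}/\kappa)$. The increments of $U$ are therefore i.i.d., each being a sum of $1+\mathrm{Poisson}(\kappa)$ independent geometric variables. For some $\theta>0$ their exponential moment $m_\theta$ is finite. If $c_0\le\theta/(32\log m_\theta)$, then
$$
\mathbb P(U_{2\ell}-U_0>n/8)\le m_\theta^{2\ell}e^{-\theta n/8}\le e^{-\theta n/16}.
$$
The same bound holds for $L_0-L_{2\ell}$.

Suppose that $k$ is calm and $U_{2\ell}-L_{2\ell}\le n/2$. We claim that $L_j\le b<a\le U_j$ on $[k+j,k+j+1]$ for every $j\le2\ell$. This is true for $j=0$.

If it is true for some $j<2\ell$, then throughout that interval the prices in $(U_j,U_{j+1}]$ lie in the ask frame and strictly behind the best ask. The candidates that make them $j$-good are accepted and are still present at time $k+j+1$. Their clocks remain silent until $k+j+2$. The same holds on the bid side, and Step 1 gives the claim for $j+1$.

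*Step 4: conclusion.* Take a union bound over the integers $k\le T$. Except with probability $CTe^{-n/C}$, each window in (A.1) is contained in an interval $[k,k+2\ell+1]$ with $k$ calm and $U_{2\ell}-L_{2\ell}\le n/2$. ∎

**Lemma A.2.** *In the market of depth $K$, and in its truncations of depth at least $C$, every strategy satisfies $\|G^*\|_2\le CT^3$.*

*Proof.* Let $K'$ be the depth. If $K'$ is below the threshold of Lemma A.1, Lemma 3.1 suffices. Otherwise Lemma A.1 gives $\mathbb P(D>nT)\le CTe^{-n/C}$ for $C\le n\le K'$, and Lemma 3.1 gives $\mathbb ED^8\le C(K')^{24}T^8$. Splitting at $D=K'T$ yields
$$
\mathbb ED^4\le CT^5+(\mathbb ED^8)^{1/2}\big(CTe^{-K'/C}\big)^{1/2}\le CT^5 .
$$
Hence $\|G^*\|_2\le\|\mathcal N\|_4\|D\|_4+2T\|\mathcal N\|_4^2\le CT^3$. ∎

We now drive the markets of depths $K$ and $n$ by the same Poisson processes. They share the clocks of initial orders and candidates, while boundary orders have separate clocks.

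**Lemma A.3.** *Fix a side, a price $p$, an integer $k\ge0$ and $u\ge1$. Except with probability $Ce^{-u/C}$, there is a time in $[k,k+u]$ at which neither market has a public order on that side at $p$, apart from boundary orders created after time $k$.*

*Proof.* At time $k$ the two queues hold at most $2\kappa$ initial or boundary orders. Each of their clocks has a sure point in $(k,k+u/2]$, except with total probability $2\kappa e^{-u/(2\kappa)}$.

The candidates at $p$ whose clocks have had no sure point since their birth form an $M/M/\infty$ queue. Its arrival rate is $\kappa$, its individual departure rate is $1/\kappa$, and its mean is at most $\kappa^2$. It suffices to show that this queue empties during $[k+u/2,k+u]$.

Let $d_x=(2\kappa^2)^{(2\kappa^2-x)^+}$ and $F(x)=d_1+\dots+d_x$. For $x\ge1$, the generator of the queue applied to $F$ equals
$$
\kappa d_{x+1}-\frac{x}{\kappa}d_x\le-\frac{x}{2\kappa}\le-\frac{F(x)}{2\kappa d_1}.
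$$
Since $1\le F(x)\le d_1x$ for $x\ge1$, the queue started from $x$ avoids zero for a time $u/2$ with probability at most $d_1xe^{-u/(4\kappa d_1)}$. Averaging over its state at time $k+u/2$ concludes. ∎

**Proof of Theorem 4.1.** *Step 1: the transfer.* A leader uses an arbitrary strategy in one market, and a follower acts in the other. At each price that is admissible in the market of depth $n$, the follower keeps as many orders as the leader. She keeps none elsewhere.

She does so by copying the leader's insertions, and by cancelling her $i$-th order in a queue when the leader does. When a price enters a frame of depth $n$, she adds there as many orders as the leader has. When it leaves, she cancels hers. This respects **(Hcontrol)**.

Two queues are called *identical* if they list the same public orders, with own orders in the same positions. Let $\zeta$ be the first time at which the best prices differ or the best queues are not identical. At $\zeta$ the follower withdraws all her orders. On $\{\zeta>T\}$ the two traders have the same executions and the same payoff.

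Before $\zeta$, identical queues have the same intensities and are driven by the same marks. They therefore remain identical as long as their price does not pass beyond the far end of the frame of depth $n$.

*Step 2: the coupling succeeds.* Let $\mathcal E$ be the event on which:

- (A.1) holds in the market of depth $n$;
- the conclusion of Lemma A.3 holds with $u=\ell-1$, for both sides, all integers $k\le T$ and all prices within $nT$ of $b_0$.

Then $\mathbb P(\mathcal E^c)\le CnT^2e^{-n/C}$. We show that $\zeta>T$ on $\mathcal E$.

Suppose that $\zeta\le T$. Let $b_*$ and $a^*$ be the lowest bid and the highest ask of the market of depth $n$ on $[(\zeta-\ell)^+,\zeta]$. By (A.1), $a^*-b_*\le n/2$, and all prices in $[b_*,a^*]$ are within $nT$ of $b_0$. During this window, none of these prices is beyond the far end of a frame. No order there is discarded, and no boundary order is created there.

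If $\zeta\le\ell$, the queues at these prices are identical from time zero. If $\zeta>\ell$, apply Lemma A.3 with $k=\lceil\zeta-\ell\rceil$. For each side and each of these prices, there is a time in the window, strictly before $\zeta$, at which both queues contain no public order. They then consist of equally many own orders, so they are identical. In both cases, all queues in $[b_*,a^*]$ are identical just before $\zeta$.

The event or intervention at time $\zeta$ acts in the same way on these queues in both markets. Afterwards, the best prices of the market of depth $n$ lie in $[b_*,a^*]$. They are occupied by public orders, since the spread is at most $n/2$. The other market therefore has the same best prices, makes the same withdrawals in $[b_*,a^*]$, and has identical best queues. This contradicts the definition of $\zeta$.

*Step 3: conclusion.* By Lemma A.2 and the Cauchy–Schwarz inequality, the two expected payoffs differ by at most
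$$
CT^3\,\mathbb P(\mathcal E^c)^{1/2}\le CT^4e^{-n/C},
$$
after enlarging $C$. The leader may be in either market, so taking suprema over strategies gives the bound on $|V_K-V_n|$. ∎
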